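\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cc}{\mathfrak c}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\mb}{m_\boxplus}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Extreme Eigenvalues of Sample Block Correlation Matrices}
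\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample block correlation matrix of $k$ random vectors has the same nonzero spectrum as a sum of $k$ random projections. Bao, Hu, Xu and Zhang found the fluctuations of its linear spectral statistics, and thereby calibrated Wilks' and Schott's tests of independence in high dimension. The null distribution of the other classical statistic, the largest root, was available for two vectors and for scalar components. We determine it for any number of vectors. When the total dimension is comparable to the sample size, the largest and the smallest nontrivial eigenvalues obey the Tracy--Widom law, with explicit centering and scaling that depend only on the dimensions. The number of blocks may be fixed or diverge, their sizes may range from $1$ to a fraction of the sample size, and the underlying independent components need only a moment of order larger than four. We exclude hard edges and, for the largest eigenvalue, configurations in which a few very small blocks can act as spikes. Under alternatives of finite rank, we find the threshold at which the largest root test becomes consistent and the locations of the outliers, and we show that the next eigenvalues remain Tracy--Widom. The proof compares a general population with a Gaussian one, row by row. In the Gaussian case, the divergence theorem on a product of Grassmannians shows that the spectral edge is almost stationary under Dyson Brownian motion.
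\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Main problem and matrix model}
Let a random vector $\mathbf y\in\R^p$ be split into $k\ge2$ sub-vectors $\mathbf y_t\in\R^{p_t}$. Its mean and covariance are unknown. From $N$ independent observations we wish to test
\[
\mathbf H_0:\ \mathbf y_1,\dots,\mathbf y_k\text{ are independent}.
\]
Let $\widehat Y_t$ be the $p_t\times N$ data matrix of $\mathbf y_t$ with the sample mean subtracted. Its rows lie in the space $\cV\subset\R^N$ of vectors with zero sum, which has dimension $n:=N-1$.

\begin{defin}[Sample block correlation matrix \cite{BHXZ}]
We set
\[
\widehat{\mathcal B}:=\Big[(\widehat Y_s\widehat Y_s^\top)^{-1/2}\widehat Y_s\widehat Y_t^\top(\widehat Y_t\widehat Y_t^\top)^{-1/2}\Big]_{s,t=1}^k,
\qquad H:=\sum_{t=1}^kP_t,
\]
where $P_t$ is the orthogonal projection of $\cV$ onto the row space of $\widehat Y_t$. The two matrices have the same nonzero eigenvalues. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $H$.
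\end{defin}

Bao, Hu, Xu and Zhang \cite{BHXZ} developed the global spectral theory of $H$ for general $k$ and $p_t$. They showed that its empirical spectral distribution is close to a free convolution of Bernoulli laws, and proved a universal CLT for linear spectral statistics. This covers Wilks' statistic $\log\det\widehat{\mathcal B}$ and Schott's statistic $\Tr\widehat{\mathcal B}^2$. It does not cover the statistic given by Roy's union--intersection principle. Choose one linear combination from each $\mathbf y_t$, form the $k\times k$ sample correlation matrix of these combinations, and maximize its top eigenvalue over all choices. The result is the largest eigenvalue of $\widehat{\mathcal B}$. The largest and smallest eigenvalues of $\widehat{\mathcal B}$ are also the MAXVAR and MINVAR criteria of multi-set canonical correlation analysis \cite{Ket}. To use them one needs their distribution under $\mathbf H_0$.

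Two special cases are well understood. For $k=2$, the nontrivial eigenvalues are $1$ plus or minus the sample canonical correlations. The Tracy--Widom law was obtained by Johnstone \cite{Joh} for Gaussian data, and extended to other distributions in \cite{HPY,Yang}. The phase transition under finite rank alternatives was found in \cite{BHPZ}; see also \cite{BG}. If all $p_t=1$, then $\widehat{\mathcal B}$ is the ordinary sample correlation matrix, and the Tracy--Widom law is due to \cite{BPZ,PY}. More general sums of independent rank one matrices have been treated recently \cite{CL,Non}.

Between these cases we know of no result, even for three Gaussian vectors. The Jacobi ensemble density behind the case $k=2$ is not available, and $H$ is not a sum of independent rank one terms. The closest works are those on $A+UBU^*$ with $U$ Haar distributed: Bao, Erd\H os and Schnelli \cite{BES} proved edge rigidity, and Ji and Park \cite{JP} proved the Tracy--Widom law for unitary $U$. They consider two summands whose limiting spectral densities have power law edges, which rules out projections.

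In this paper we prove the Tracy--Widom law at both edges of $H$, for fixed or diverging $k$ and under the moment assumption of \cite{BHXZ}. We also determine which finite rank alternatives the largest root detects.

\subsection{Free additive convolution and its edges}
Put $y_t:=p_t/n$ and $y:=\sum_ty_t$. Let $\mu_\boxplus$ be the free additive convolution of the measures $y_t\delta_1+(1-y_t)\delta_0$, and let $\mb$ be its Stieltjes transform. For $w\in\R$ define
\begin{equation}\label{defK}
\begin{gathered}
d_t(w):=\sqrt{(1-y_t)(w-1)^2+y_t(w+1)^2},\\
\phi_t^\pm(w):=\frac{1-w\pm d_t(w)}2,\qquad K_\pm(w):=w+\sum_t\phi_t^\pm(w).
\end{gathered}
\end{equation}
Near $\pm\infty$, $\phi^\pm_t$ is the Voiculescu transform of the $t$-th Bernoulli law, so $K_\pm$ is the inverse of $-1/\mb$. We have $K_\pm''=\pm2\sum_ty_t(1-y_t)d_t^{-3}$, and $K'_\pm$ tends to $1$ at $\pm\infty$ and to $1-k$ at $\mp\infty$. Hence $K_\pm$ has a unique critical point $w_\pm$. Our centering and scaling constants are
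\begin{equation}\label{defE}
E_+:=\min_{\R}K_+,\qquad E_-:=\max_{\R}K_-,\qquad
\sigma_\pm:=\bigg(w_\pm^4\sum_t\frac{y_t(1-y_t)}{d_t(w_\pm)^3}\bigg)^{1/3}.
\end{equation}
By counting dimensions, $H$ has $\nu_-:=(n-p)_+$ trivial eigenvalues at $K_-(0)=0$ and $\nu_+:=(p-(k-1)n)_+$ trivial eigenvalues at $K_+(0)=k$. We discard them, and label the others from the two ends by
\[
\lambda_j^+:=\lambda_{\nu_++j},\qquad \lambda_j^-:=\lambda_{n+1-\nu_--j}.
\]

\subsection{Main results}
Fix a small constant $\cc>0$. The number of blocks, their sizes and the distribution of $\mathbf y$ may all depend on $N$.

\begin{assumption}[Population]\label{a1}
We have $\mathbf y_t=T_t\mathbf x_t+\boldsymbol\mu_t$ with $T_t$ invertible. The $p$ coordinates $\xi_a$ of $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)$ are independent, with $\E\xi_a=0$, $\E\xi_a^2=1$ and $\E|\xi_a|^{4+\cc}\le1/\cc$.
\end{assumption}

\begin{assumption}[Dimensions]\label{a2}
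We have $y\le1/\cc$, $\ \max_ty_t\le1-\cc$ and $y-\max_ty_t\ge\cc$.
\end{assumption}

These are the assumptions of \cite{BHXZ}, except that the distributions need not be continuous and the ratios need not converge. For the two edges we use the conditions
\[
(\mathrm R_-):\quad|y-1|\ge\cc;\qquad\qquad
(\mathrm R_+):\quad|y-(k-1)|\ge\cc\ \text{ and }\ \max\big\{\min_ty_t,\ w_+-1\big\}\ge\cc .
\]
Let $W$ be an $n\times n$ GOE matrix with $\E W_{ij}^2=(1+\delta_{ij})/n$. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the joint limit in distribution of $n^{2/3}(\lambda_j(W)-2)$, $j\ge1$. In particular $\mathfrak a_1$ has the Tracy--Widom law $\mathrm{TW}_1$.

\begin{thm}\label{main}
Fix a sign $\pm$. Under Assumptions \ref{a1} and \ref{a2} and condition $(\mathrm R_\pm)$, for every fixed $j_0$,
\[
\Big(\pm\frac{n^{2/3}}{\sigma_\pm}\big(\lambda_j^\pm-E_\pm\big)\Big)_{j\le j_0}\Rightarrow(\mathfrak a_j)_{j\le j_0}.
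\]
\end{thm}

Thus, rejecting $\mathbf H_0$ when $n^{2/3}(\lambda_1^+-E_+)/\sigma_+$ exceeds an upper quantile of $\mathrm{TW}_1$ gives a test with the correct asymptotic level. No population parameter has to be estimated.

\begin{remark}\label{remR}
The conditions on $y$ exclude the hard edges $E_-=0$ and $E_+=k$. Apart from this, the lower edge needs nothing beyond the assumptions of \cite{BHXZ}. The second part of $(\mathrm R_+)$ is mild. Since $1-(d_t')^2=4y_t(1-y_t)/d_t^2$, we have
\begin{equation}\label{dprime}
\frac{1\pm d_t'}2\ge\frac{y_t(1-y_t)}{d_t^2}.
\end{equation}
If the blocks with $y_t\le h\le1/2$ have $\sum y_t>18h$, this gives $K_+'(1+h)<0$, that is, $w_+>1+h$. So the second part of $(\mathrm R_+)$ holds if all blocks have comparable sizes, whatever $k$ is. It also holds if blocks of size $o(n)$ carry a positive fraction of the coordinates. It cannot simply be dropped. For Gaussian data with $k=3$, $y_1=y_2<1/2$ and $p_3=1$, the last block is a supercritical rank one perturbation of $P_1+P_2$. It creates an outlier near $1+2\sqrt{y_1}$, which fluctuates on the scale $n^{-1/2}$; see \cite{BGM}.
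\end{remark}

We turn to alternatives. Let $t(a)$ be the block containing coordinate $a$. Let $\mathcal S$ be a set of $r$ coordinates, with $r$ fixed, and let $R=(R_{ab})_{a,b\in\mathcal S}$ be positive semidefinite with $R_{ab}=\delta_{ab}$ whenever $t(a)=t(b)$. The alternative $\mathbf H_R$ is obtained from Assumption \ref{a1} by multiplying the sub-vector $(\xi_a)_{a\in\mathcal S}$ of $\mathbf x$ by $R^{1/2}$. Let $\ell_1(w)\ge\dots\ge\ell_r(w)$ be the eigenvalues of
\begin{equation}\label{defOm}
R-\Omega(w),\qquad\Omega(w):=\diag\bigg(\frac{1+w+d_{t(a)}(w)}{2(1-y_{t(a)})}\bigg)_{a\in\mathcal S}.
\end{equation}
Each $\ell_j$ is strictly decreasing and tends to $-\infty$ as $w\to\infty$.

\begin{thm}\label{bbp}
Suppose that $\mathbf H_R$, Assumption \ref{a2} and $(\mathrm R_+)$ hold, that $y<k-1$, and that $|\ell_j(w_+)|\ge\cc$ for all $j$. Let $r_+$ be the number of $j$ with $\ell_j(w_+)>0$. For $j\le r_+$ let $w_j>w_+$ be the zero of $\ell_j$. Then, for every fixed $j_0$,
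\[
\lambda_j-K_+(w_j)\stackrel{\mathbb P}{\longrightarrow}0\quad(j\le r_+),\qquad
\Big(\frac{n^{2/3}}{\sigma_+}\big(\lambda_{r_++j}-E_+\big)\Big)_{j\le j_0}\Rightarrow(\mathfrak a_j)_{j\le j_0}.
\]
In particular, the power of the largest root test tends to one if $r_+\ge1$, and to its level if $r_+=0$.
\end{thm}

For equal blocks, the equation $K'_\pm=0$ reads $\pm d_t'=(k-2)/k$, and solving it gives the following.

\begin{corollary}[Equal blocks]
If $y_t=\bar y$ for all $t$, the constants in Theorems \ref{main} and \ref{bbp} are
\[
E_\pm=\big(\sqrt{1-\bar y}\pm\sqrt{(k-1)\bar y}\big)^2,\qquad
\sigma_\pm^3=\frac{(k-1)^{3/2}}{k^2\sqrt{\bar y(1-\bar y)}}\bigg(1-2\bar y\pm(k-2)\sqrt{\frac{\bar y(1-\bar y)}{k-1}}\bigg)^4,
\]
and $r_+$ is the number of eigenvalues of $R$ above $1+\sqrt{(k-1)\bar y/(1-\bar y)}$.
\end{corollary}

\begin{remark}
For $k=2$ this agrees with the edge and scale in \cite{Joh} and the threshold in \cite{BHPZ}. As $k\to\infty$ with $k\bar y\to y$, it gives the Marchenko--Pastur edges $(1\pm\sqrt y)^2$ and the threshold $1+\sqrt y$ of \cite{BBP}. We do not treat critical alternatives, where some $\ell_j(w_+)\to0$.
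\end{remark}

\subsection{Proof strategy}
The proof has three steps.

The first is a weak local law. Deleting one variable changes $H$ by a rank one projection. With the dual basis of each block, this gives a closed quadratic equation for $\tr P_tG$, where $G$ is the Green function of $H$. The equation is the subordination relation of \cite{BHXZ}, which was derived there on the global scale by cumulant expansion. Deleting one observation changes $H$ by a matrix of rank up to $k+1$. We invert this perturbation uniformly in $k$ and obtain delocalization. The two deletions are used alternately, in an induction on scales of the kind used in \cite{BKY}.

The second step treats Gaussian data, for which the $P_t$ are uniformly distributed on Grassmannians. We apply the divergence theorem to each $P_t$, and add the resulting identities with random weights chosen so that the sum depends on $\tr G$ alone. A recursive moment estimate, as in \cite{LS}, then gives the optimal local law. A second family of vector fields shows that near the edge each $P_t$ can be replaced by a scalar inside traces. The weighted identity then becomes the edge loop equation of the GOE. Consequently, adding a small GOE matrix only translates the edge, and after this addition the Tracy--Widom law follows from Landon and Yau \cite{LY}. Adding and then removing a Gaussian component is also the plan of \cite{JP}, and loop equations were used for the removal in \cite{HMY}. What is specific here is the identity for projections, with errors that can be summed over any number of blocks.

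The third step replaces the rows of the data by Gaussian rows one at a time, as in \cite{PY}. We use a smoothed counting function whose increments are arguments of quadratic forms. The weak law then suffices, so no optimal local law is needed for general data. The same counting function gives Theorem \ref{bbp}.

Besides \cite{LY}, the only random matrix result we import is a bound on the extreme singular values of a matrix with independent entries.

\subsection{Notations and conventions}
Constants $c,C>0$ may depend on $\cc$ but not on $n$ or $k$. We write $a\sim b$ if $cb\le a\le Cb$, and $\tr:=n^{-1}\Tr$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. An event has \emph{high probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if for every $\epsilon>0$ we have $|U|\le n^\epsilon V$ with high probability, uniformly in all indices and parameters. Such bounds hold simultaneously in $z$ by a net argument.

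Throughout, $z=E+\ii\eta$ and
\[
G:=(H-z)^{-1},\qquad|G|:=(G^*G)^{1/2},\qquad m:=\tr G,\qquad g_t:=\tr P_tG,\qquad Q_t:=I-P_t .
\]
These operators act on $\cV$, and are extended by zero when we speak of their entries. We fix the sign $\pm$ and write $K,\phi_t,w_*,E_*,\sigma,\nu$ for $K_\pm,\phi_t^\pm,w_\pm,E_\pm,\sigma_\pm,\nu_\pm$. We also fix $\varepsilon:=1/100$.

\subsection{Organization}
Section \ref{s.pre} contains the preliminaries, and Section \ref{s.weak} the weak local law. Sections \ref{s.strong} and \ref{s.gauss} deal with Gaussian data. Theorems \ref{main} and \ref{bbp} are proved in Sections \ref{s.main} and \ref{s.bbp}.

\section{Preliminaries}\label{s.pre}

\subsection{Truncation and concentration}
Choose $\epsilon_0\in(0,1/8]$ with $(4+\cc)(1/2-\epsilon_0)>2$, and put $q:=n^{-\epsilon_0}$. With probability $1-o(1)$, truncating the $\xi_a$ at $q\sqrt n$ changes no observation. The projections $P_t$ do not depend on $T_t$ or $\boldsymbol\mu_t$, and are unchanged when a coordinate is shifted or rescaled. We may therefore build them from a $p\times N$ matrix $X$ with independent rows $x_a$, each having i.i.d.\ entries that are either Gaussian or bounded by $Cq$, with
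\begin{equation}\label{mom}
\E X_{ai}=0,\qquad\E X_{ai}^2=n^{-1},\qquad\E|X_{ai}|^j\le C_jn^{-2}q^{j-4}\quad(j\ge4).
\end{equation}
For fixed $l$, let $\cM_l$ be the class of matrices obtained from such an $X$ by deleting at most $l$ rows and columns. For a member of $\cM_l$, we define $\cV,P_t,H$ from the remaining data, but $n$, $y_t$ and all deterministic functions keep their original values.

\begin{lemma}\label{lde}
Let $x$ have at most $Cn$ independent entries satisfying \eqref{mom}. Let $b_i$ and $B_{ij}$ be elements of a Hilbert space, independent of $x$. Then
\begin{align*}
\Big\|\sum_ix_ib_i\Big\|&\prec\Big(\frac1n\sum_i\|b_i\|^2\Big)^{1/2}+q\max_i\|b_i\|,\\
\Big\|\sum_{i,j}x_ix_jB_{ij}-\frac1n\sum_iB_{ii}\Big\|&\prec\frac1n\Big(\sum_{i,j}\|B_{ij}\|^2\Big)^{1/2}+q\max_{i,j}\|B_{ij}\|.
\end{align*}
For Gaussian $x$ the terms containing $q$ can be omitted.
\end{lemma}

\begin{proof}
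The first bound is Rosenthal's inequality in a Hilbert space. The same inequality for the variables $(x_i^2-1/n)/q$ bounds the diagonal part of the quadratic form. For the off-diagonal part, decouple and apply the first bound twice. The Gaussian statement is hypercontractivity.
\end{proof}

\begin{lemma}\label{sv}
For $X\in\cM_l$, let $X_t$ be its $t$-th block of rows and $\widehat X_t$ the centered block. With high probability, $\|X\|\le C$ and $\widehat X_t\widehat X_t^\top\ge c$ for all $t$. In particular $\|H\|\le C$.
\end{lemma}

\begin{proof}
For independent entries as above and proportional dimensions, the largest singular value is bounded above with high probability, and the smallest is bounded below if the aspect ratio stays away from $1$ \cite{XYY,Yang}. Small blocks are covered by adjoining independent rows, as in \cite{BHXZ}. Thus $\|X\|\le C$ and $X_tX_t^\top\ge c$.

Next, $\widehat X_t\widehat X_t^\top\ge\mathsf d^2X_tX_t^\top$, where $\mathsf d$ is the distance from the normalized all-one vector to the row space of $X_t$. Add the rows one at a time, and let $h_a$ be the unit direction of the residual of that vector before row $a$ is added. Row $a$ is at distance at least $c$ from the span of the earlier rows, so it multiplies $\mathsf d^2$ by at least $1-C\zeta_a$, where $\zeta_a:=(x_a^\top h_a)^2$. We have $\zeta_a\prec q^2$, and $\zeta_a$ has conditional mean $1/n$. Hence $\E\exp(q^{-1}\sum_a\min\{\zeta_a,q\})\le e^{2/q}$. So $\sum_a\zeta_a\le3$ and $\mathsf d\ge c$ with high probability.
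\end{proof}

\subsection{The deterministic equation}
Let $\cI:=\{w:\pm(w-w_*)\ge0\}$ and $\cJ:=\{E:\pm(E-E_*)\ge0\}$. Then $K$ is an increasing bijection from $\cI$ to $\cJ$. Since $K_+'(0)=y-(k-1)$ and $K_-'(0)=1-y$, we have $0\in\cI$ exactly when $\nu>0$.

\begin{lemma}\label{reg}
We have $|w_*|\sim1$ and $|K''(w_*)|\sim1$. On a complex $c$-neighborhood of $\cI$, the functions $\phi_t$ are analytic, $|d_t|\ge c$, and $|\phi_t|\le Cy_t$.
\end{lemma}

\begin{proof}
On $\R$ we have $d_t^2\ge\cc(w-1)^2$ and $d_t^2\ge4\cc y_t$. So $(\mathrm R_+)$ gives $d_t\ge c$ on $\cI$ at the upper edge. At the lower edge it suffices to show $w_-<1-h$ for $h:=\cc^2/6$, that is, $\sum_t(1+d_t'(1-h))/2>1$. A block with $y_t\ge h$ contributes more than $1/2$ to this sum. If there is at most one such block, the others have $\sum y_t\ge\cc$ and $d_t(1-h)^2\le5h$, so by \eqref{dprime} they contribute at least $\cc^2/(5h)>1$.

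For real $w$, $d_t(w)$ is the distance from $w$ to the two zeros of $d_t^2$, which lie on the unit circle. This gives analyticity and $|\phi_t''|\le Cy_t(1+|w|)^{-3}$ near $\cI$. Integrating twice from $\pm\infty$, where $\phi_t\to y_t$, gives $|\phi_t|\le Cy_t$. Finally, $|K''|\le C|w-1|^{-3}$ on $\R$. Together with the limits of $K'$ at infinity this gives $|w_*|\le C$, and together with $|K'(0)|\ge\cc$ it gives $|w_*|\ge c$. Then $|K''(w_*)|\sim\sum_ty_t(1-y_t)\sim1$.
\end{proof}

Fix a large $C_1$ and then a small $c_1$. Let
\[
\cD:=\{E+\ii\eta:\ |E|\le C_1,\ \operatorname{dist}(E,\cJ)\le c_1,\ n^{-3/4}\le\eta\le c_1\},
\]
where, if $\nu>0$, we remove the points with $|E-K(0)|<c_1$ and $\eta<c_1$. Every point of $\cD$ can be reached within $\cD$ from $z_0:=\pm C_1+\ii c_1$, by moving horizontally and then downwards.

Near $w_*$ we can write $K(w)=E_*\pm\chi(w)^2$, with $\chi$ conformal on a disc of fixed size and real and increasing on the real axis. On the rest of $\cI$ we have $K'\sim1$. Hence the inverse of $K|_{\cI}$ continues analytically to a function $w(z)$ on $\cD$, and $\mb(z)=-1/w(z)$. With $\kappa:=|z-E_*|$, these local descriptions give
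\begin{equation}\label{sqrt}
|\mb|\sim1,\qquad|K'(w(z))|\sim\sqrt\kappa,\qquad
\Im\mb\sim\begin{cases}\eta/\sqrt\kappa,&E\in\cJ,\\ \sqrt\kappa,&E\notin\cJ.\end{cases}
\end{equation}
With $m_*:=-1/w_*$, they also give $(\mb-m_*)^2=\pm\sigma^{-3}(z-E_*)(1+O(\sqrt\kappa))$.

\begin{lemma}[Stability]\label{stab}
There is $c>0$ with the following property. Let $v$ be continuous on a segment $\{E+\ii\eta:\eta_1\le\eta\le c_1\}\subset\cD$. Suppose that $|v-w(z)|\le c$ and $|K(v)-z|\le\delta(\eta)$ on it, where $\delta$ is nonincreasing. Then $|v-w(z)|\le C\delta/\sqrt{\kappa+\delta}$ on the segment.
\end{lemma}

\begin{proof}
Away from $E_*$, the function $K$ is bi-Lipschitz near $w(z)$. Near $E_*$ we have $|\chi(v)^2-\chi(w)^2|\le\delta$ and $|\chi(w)|=\sqrt\kappa$. The claim is immediate if $\kappa\le4\delta$. The remaining $\eta$ form an interval ending at $c_1$. On that interval $\chi(v)$ is within $\delta/\sqrt\kappa<\sqrt\kappa/4$ of $\chi(w)$ or of $-\chi(w)$. By continuity the alternative cannot change, and at $\eta=c_1$ the first one holds if $c$ is small.
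\end{proof}

Define $\gamma_t(m):=m\phi_t(-1/m)$. By \eqref{defK}, with $w=-1/m$,
\begin{equation}\label{quad}
(1+m)\gamma_t-\gamma_t^2-y_tm=0,\qquad1+m-2\gamma_t=\pm d_t(w)/w .
\end{equation}
Near $\mb(z)$, and also on a fixed disc about $0$, the function $\gamma_t$ is analytic and $O(y_t)$. At $m=\mb(z)$ put $\alpha_t:=1-y_t+m-\gamma_t$ and $\beta_t:=1-\phi_t(w)$. Then \eqref{quad} gives
\begin{equation}\label{ab}
\alpha_t(y_t-\gamma_t)=y_t(1-y_t),\qquad\frac1{\beta_t}=\frac{1-\gamma_t}{1-y_t}=1+\frac{y_t}{\alpha_t}.
\end{equation}
Therefore $|\alpha_t|\sim|\beta_t|\sim|1+m-2\gamma_t|\sim1$, uniformly in $t$ and $z\in\cD$.

For Gaussian data we identify $\cV$ with $\R^n$ and also consider
\[
H_\tau:=H+\sqrt\tau\,W,\qquad0\le\tau\le\tau_1:=n^{-1/3+\varepsilon},
\]
with $W$ independent of $H$. The corresponding function is $K_\tau(w):=K(w)+\tau/w$. It is an analytic perturbation of $K$ of size $O(\tau)$ on the region used above. Let $w_*(\tau)$ be its critical point near $w_*$, let $E_*(\tau)$ be the critical value, and let $m_*(\tau):=-1/w_*(\tau)$. Then
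\begin{equation}\label{edot}
\partial_\tau E_*(\tau)=-m_*(\tau).
\end{equation}
Define $m_\tau(z)$ from $K_\tau$ as $\mb$ was defined from $K$. The bounds \eqref{sqrt} and Lemma \ref{stab} hold for these perturbed objects on the same domain, and $|m_\tau-\mb|\le C\sqrt\tau$.

\subsection{A smoothed counting function}
Let
\[
\theta(x):=\frac1\pi\big(2\arg(\ii-x)-\arg(2\ii-x)\big)=\int_{-\infty}^x\frac{6\,\mathrm du}{\pi(1+u^2)(4+u^2)}.
\]
Then $\theta(-x)=1-\theta(x)$, and $\theta(x)\sim(1+|x|)^{-3}$ for $x\le0$. With $L(z):=\sum_i\log(z-\lambda_i)$, define
\begin{equation}\label{defN}
\cN(E,\eta):=\sum_i\theta\Big(\pm\frac{\lambda_i-E}\eta\Big)-\nu
=\text{const}\pm\frac1\pi\Im\big(2L(E+\ii\eta)-L(E+2\ii\eta)\big).
\end{equation}

\begin{defin}
An \emph{edge observable} is a variable $\Phi=F(\cN(E_1,\eta_1),\dots,\cN(E_{j_0},\eta_{j_0}))$, where $j_0$ is fixed, $F$ and each of its derivatives are bounded uniformly in $n$, $|E_j-E_*|\le Cn^{-2/3}$, and $n^{-2/3-\varepsilon}\le\eta_j\le n^{-2/3}$. For $H_\tau$, all $E_j$ are shifted by $E_*(\tau)-E_*$.

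We say that $H$ or $H_\tau$ has \emph{property (TW)} if the conclusion of Theorem \ref{main} holds for it, and $n^{-\varepsilon}\cN(E,n^{-2/3})\to0$ in probability whenever $|E-E_*|\le Cn^{-2/3}$. For $H_\tau$ we replace $E_*$ by $E_*(\tau)$ here.
\end{defin}

\begin{lemma}\label{transfer}
Consider two of these models. If the expectations of every edge observable differ by $o(1)$, and one model has property (TW), then so does the other.
\end{lemma}

\begin{proof}
The second part of the property transfers by using $F(n^{-\varepsilon}\,\cdot)$. For the first part, let $\mathcal C(E):=\#\{i:\pm(\lambda_i-E)>0\}-\nu$ and $\eta_0:=n^{-2/3}$, and fix $h>0$. The $\nu$ outermost eigenvalues are at distance at least $c$ from the edge with high probability, so they contribute $\nu+O(1/n)$ to the sum in \eqref{defN}. By the cubic decay of $\theta$,
\begin{equation}\label{sandwich}
\begin{gathered}
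\cN(E\pm h\eta_0,n^{-\varepsilon}\eta_0)-\mathcal R\le\mathcal C(E)\le\cN(E\mp h\eta_0,n^{-\varepsilon}\eta_0)+\mathcal R,\\
\mathcal R:=C_hn^{-3\varepsilon}\big(1+\cN(E,\eta_0)\big).
\end{gathered}
\end{equation}
In both models $\mathcal R\to0$ in probability. Take smooth nonincreasing $F_j$ equal to $1$ below $j-3/4$ and to $0$ above $j-1/4$. Comparing the expectations of $\prod_jF_j(\cN(E_j\pm h\eta_0,n^{-\varepsilon}\eta_0))$ gives
\[
\mathbb P_1\big(\mathcal C(E_j)<j\text{ for all }j\big)\le\mathbb P_2\big(\mathcal C(E_j\pm2h\eta_0)<j\text{ for all }j\big)+o(1),
\]
with energies measured from the respective edges. The same holds with the models exchanged. Let $h\to0$ and use the continuity of the laws of the $\mathfrak a_j$.
\end{proof}

\section{Weak local law and delocalization}\label{s.weak}

We add an empty block $t=0$, with $P_0=0$, $y_0=0$ and $\beta_0=1$. Define
\[
\Lambda:=|m-\mb|+\sum_{t\ge1}|g_t-\gamma_t(\mb)|,\qquad\Gamma:=1+\max_{0\le t\le k}\max_i\big[Q_t|G|Q_t\big]_{ii}.
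\]

\begin{prop}\label{weak}
The following bounds hold uniformly in $z\in\cD$.

(i) For each fixed $l$ and all matrices in $\cM_l$, we have $\Lambda\prec q^{1/4}$, $\Gamma\prec1$, and
\begin{equation}\label{entry}
[\delta_{st}Q_t+Q_sGQ_t]_{ii}=\delta_{st}\beta_t+\mb\beta_s\beta_t+O_\prec(q^{1/4}),\qquad0\le s,t\le k.
\end{equation}

(ii) For the Green function of $H_\tau$, we have $\Lambda\prec n^{-1/16}$.
\end{prop}

We will use two consequences of the spectral theorem. For $\eta\le\eta'$,
\begin{equation}\label{dyadic}
|G(E+\ii\eta)|\le\frac{\eta'}\eta|G(E+\ii\eta')|,\qquad|G(E+\ii\eta)|\le C+C\sum_{j\ge0:\,2^j\eta\le c_1}\Im G(E+\ii2^j\eta).
\end{equation}

\subsection{Deleting a variable}
A superscript $(a)$ means that row $a$ has been deleted. For $t=t(a)$ put $u_a:=Q_t^{(a)}x_a$ and $f_a:=u_a/|u_a|^2$. Then
\begin{equation}\label{rankone}
H=H^{(a)}+u_au_a^\top/|u_a|^2 .
\end{equation}
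The $f_a$ with $t(a)=t$ form the basis of the range of $P_t$ that is dual to the centered rows $\widehat x_a$. They are the rows of $(\widehat X_t\widehat X_t^\top)^{-1}\widehat X_t$, and $P_t=\sum_{t(a)=t}\widehat x_af_a^\top$. By Lemma \ref{sv}, the matrix formed by all the $f_a$ has norm at most $C$ with high probability. The Sherman--Morrison formula gives
\begin{equation}\label{cav}
g_t=\frac1n\sum_{t(a)=t}\frac{u_a^\top G^{(a)}x_a}{u_a^\top(I+G^{(a)})u_a},\qquad f_a^\top(I-G)f_a=\frac1{u_a^\top(I+G^{(a)})u_a}.
\end{equation}

\begin{lemma}\label{rows}
Let $\eta_2\le c_1$. Suppose that $\Gamma\prec q^{-1/2}$ on $\cD\cap\{\eta\ge\eta_2\}$ for all matrices in $\cM_{l+1}$. Then on the same set, for all matrices in $\cM_l$,
\[
\Lambda\prec q^{1/4},\qquad f_a^\top(I-G)f_a=\alpha_{t(a)}^{-1}+O_\prec(q^{1/4}),\qquad f_a^\top|G|f_a\prec1.
\]
\end{lemma}

\begin{proof}
Put $\psi:=q^{1/2}$. The numerators and denominators in \eqref{cav} are quadratic forms in $x_a$. By Cauchy--Schwarz, their matrices have entries bounded by $\Gamma^{(a)}$. Also $\|G^{(a)}\|_F^2=n\Im m^{(a)}/\eta$, and deleting a row changes $m$ and $g_t$ by $O(1/(n\eta))$. Recall that $(n\eta)^{-1/2}\le q$. So, as long as $|m|\le C$, Lemma \ref{lde} shows that the numerator is $m-g_t+O_\prec(\psi)$ and the denominator is $1-y_t+m-g_t+O_\prec(\psi)$. If moreover $|1-y_t+m-g_t|\sim1$ for all $t$, we obtain
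\begin{equation}\label{Z}
\sum_t|Z_t|\prec\psi,\qquad Z_t:=(1+m)g_t-g_t^2-y_tm .
\end{equation}
The rows missing from a member of $\cM_l$ contribute only $O(1/n)$ to this sum. By \eqref{quad},
\begin{equation}\label{rho}
g_t-\gamma_t(m)=\rho_tZ_t,\qquad\rho_t:=\big(1+m-g_t-\gamma_t(m)\big)^{-1}.
\end{equation}
If $\Lambda\le c_2$ for a small constant $c_2$, then the provisos above hold and $|\rho_t|\le C$. Since $\sum_tg_t=\tr HG=1+zm+O(1/n)$, we get on this event
\begin{equation}\label{sce}
\sum_t|g_t-\gamma_t(m)|\prec\psi,\qquad1+zm-\sum_t\gamma_t(m)=m\big(z-K(-1/m)\big)\prec\psi .
\end{equation}

At $z_0$, the numbers $m$, $\mb$ and $g_t$ are $O(1/C_1)$, because $\|H\|\le C$. So \eqref{sce} holds at $z_0$ unconditionally. The function $1+z_0m-\sum_t\gamma_t(m)$ vanishes at $\mb(z_0)$ and has derivative $z_0+O(1)$ near $0$. Hence $\Lambda(z_0)\prec\psi$. Now follow the path from $z_0$ to $z$. As long as $\Lambda\le c_2$ along it, \eqref{sce} and Lemma \ref{stab} give $\Lambda\prec\psi^{1/2}$. By continuity $\Lambda$ never reaches $c_2$, which proves the first claim. The second follows from \eqref{cav}. It implies $\Im f_a^\top Gf_a\prec1$, and then \eqref{dyadic} gives the third.
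\end{proof}

\begin{proof}[Proof of Proposition \ref{weak} (ii)]
The identities \eqref{rankone} and \eqref{cav} hold for $H_\tau$, and Gaussian rows need no bound on $\Gamma$. So the argument above applies with $\psi=n^{-1/8}$. The only new term is $\sq\tau\tr WG$ in $\tr H_\tau G$. By \eqref{dyadic}, it is $O_\prec(\sqrt\tau)=O_\prec(\psi)$ as long as $\Lambda\le c_2$ along the path.
\end{proof}

\subsection{Deleting an observation}

\begin{lemma}\label{cols}
If the conclusions of Lemma \ref{rows} hold at $z$ for $\cM_{l+1}$, then \eqref{entry} holds at $z$ for $\cM_l$.
\end{lemma}

\begin{proof}
In this proof a tilde denotes deletion of column $i$, and $N$ is the number of columns before the deletion. Let $e$ be the normalized projection of the $i$-th coordinate vector onto $\cV$. Then $\cV=\widetilde\cV\oplus\R e$. The component of row $a$ along $e$ is
\[
\zeta_a=\sqrt{1-1/N}\,(X_{ai}-\bar x_a),
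\]
where $\bar x_a$ is the mean of the other entries of that row. Lemma \ref{sv} gives $|\bar x|\le Cn^{-1/2}$. Put $v_t:=\sum_{t(a)=t}\zeta_a\widetilde f_a$. The vector $e-v_t$ is orthogonal to all rows of block $t$. Therefore
\[
P_t=\widetilde P_t+ee^\top-\frac{(e-v_t)(e-v_t)^\top}{1+|v_t|^2},\qquad Q_te=\frac{e-v_t}{1+|v_t|^2},\qquad0\le t\le k.
\]
Let $\mathsf C_{st}:=\delta_{st}(1+|v_t|^2)-v_s^\top\widetilde Gv_t$, and let $\mathbf 1\in\R^{k+1}$ be the all-one vector. Summing over $t$ and applying Woodbury's formula, we find
\begin{equation}\label{wood}
\big[e^\top(\delta_{st}Q_t+Q_sGQ_t)e\big]_{s,t}=\Big(\mathsf C-\frac{\mathbf 1\mathbf 1^\top}{k+1-z}\Big)^{-1}
=\mathsf C^{-1}+\frac{\mathsf C^{-1}\mathbf 1\mathbf 1^\top\mathsf C^{-1}}{k+1-z-\mathbf 1^\top\mathsf C^{-1}\mathbf 1}.
\end{equation}
Set $\beta:=(\beta_t)_{t=0}^k$ and $\mathsf D:=\mathsf C-\diag(1/\beta_t)$. Since $k$ may be of order $n$, a bound on $\|\mathsf D\|$ alone would not suffice. We claim that
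\begin{equation}\label{three}
\|\mathsf D\|_*\prec q^{1/4},\qquad\text{where }\ \|\mathsf A\|_*^2:=\|\mathsf A\|_F^2+|\mathsf A\beta|^2+|\beta^\top\mathsf A\beta|^2 .
\end{equation}

This is a Hilbert norm, in which the matrix units $\mathsf e_{st}$ have norm at most $C$. We have $\mathsf C-I=\mathfrak b(\zeta,\zeta)$ for the bilinear map
\[
\mathfrak b(\zeta,\zeta'):=\sum_{a,b}\zeta_a\zeta'_bB_{ab}\,\mathsf e_{t(a)t(b)},\qquad B_{ab}:=\widetilde f_a^\top\big(\delta_{t(a)t(b)}-\widetilde G\big)\widetilde f_b .
\]
The hypothesis and the norm bound on the matrix of the $\widetilde f_a$ give
\[
|B_{ab}|\prec1,\qquad\sum_a|B_{ab}|^2\prec\eta^{-1},\qquad\|B\|\prec\eta^{-1}.
\]
In particular $\|\mathfrak b(\bar x,\bar x)\|_*\le C\|B\||\bar x|^2\prec(n\eta)^{-1}$. The terms that are linear in the column $(X_{ai})_a$ have coefficients of norm $O_\prec((n\eta)^{-1/2})$. By Lemma \ref{lde}, then, $\mathsf C-I$ is within $O_\prec(q)$ of $n^{-1}\sum_aB_{aa}\mathsf e_{t(a)t(a)}$. By hypothesis, the latter is within $O_\prec(q^{1/4})$ of $\diag(y_t/\alpha_t)$. In view of \eqref{ab}, this proves \eqref{three}.

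It follows that $\|\mathsf C^{-1}-\diag(\beta_t)\|\prec q^{1/4}$. Moreover,
\[
\mathsf C^{-1}\mathbf 1=\beta-\mathsf C^{-1}\mathsf D\beta,\qquad
\mathbf 1^\top\mathsf C^{-1}\mathbf 1=\sum_t\beta_t-\beta^\top\mathsf D\beta+(\mathsf D\beta)^\top\mathsf C^{-1}\mathsf D\beta .
\]
Up to $O_\prec(q^{1/4})$, the last denominator in \eqref{wood} is therefore $\sum_t\phi_t(w)-z=-w=1/\mb$. This proves \eqref{entry}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weak} (i)]
Suppose that $\Gamma\prec1$ on $\cD\cap\{\eta\ge\eta_1\}$ in every class $\cM_l$. This is trivial for $\eta_1=c_1$. Put $\eta_2:=\max\{q^{1/2}\eta_1,n^{-3/4}\}$. The first bound in \eqref{dyadic} gives $\Gamma\prec q^{-1/2}$ for $\eta\ge\eta_2$. Lemmas \ref{rows} and \ref{cols} then give $\Lambda\prec q^{1/4}$ and \eqref{entry} for $\eta\ge\eta_2$, in every class. The second bound in \eqref{dyadic} now yields $\Gamma\prec1$ for $\eta\ge\eta_2$. After a bounded number of steps we reach $\eta=n^{-3/4}$.
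\end{proof}

\section{Gaussian population: the optimal local law}\label{s.strong}

In this section and the next the data are Gaussian, so the $P_t$ are independent and uniformly distributed. The symbols $G,m,g_t,L$ refer to $H_\tau$, and $\kappa:=|z-E_*(\tau)|$.

\begin{prop}\label{strong}
Uniformly in $\tau\le\tau_1$ and $z\in\cD$, we have $|m-m_\tau|\prec(n\eta)^{-1}$. For every $\epsilon>0$, with high probability exactly $\nu$ eigenvalues of $H_\tau$ satisfy $\pm(\lambda-E_*(\tau))\ge n^{-2/3+\epsilon}$, and these lie within $3\sqrt\tau$ of $K(0)$.
\end{prop}

\subsection{Integration by parts}
We write $\partial_V$ for the derivative in the direction $V$, extended complex linearly in $V$. In the next lemma all variables other than $P_t$ are held fixed.

\begin{lemma}\label{ibp}
Let $B$ be a smooth matrix function of $P_t$ whose derivative in each tangent direction $\mathsf e$ is $\sum_jC_j\mathsf eD_j$. Put $V:=P_tBQ_t+Q_tB^\top P_t$. Then $\E[\Psi\operatorname{div}V+\partial_V\Psi]=0$ for smooth $\Psi$, where
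\[
\frac{\operatorname{div}V}{n^2}=y_t\tr B-\tr P_tB+\sum_j\Big(\tr P_tC_j\,\tr Q_tD_j+\frac1n\tr P_tC_jQ_tD_j^\top\Big).
\]
\end{lemma}

\begin{proof}
Embed the Grassmannian in the symmetric matrices. The tangent space at $P_t$ has the orthonormal basis $\mathsf e=(uv^\top+vu^\top)/\sqrt2$, where $u$ and $v$ run through orthonormal bases of the ranges of $P_t$ and $Q_t$. The field $V$ is tangent, so the first claim is the divergence theorem. Next,
\[
\operatorname{div}V=\sum_{\mathsf e}\Tr(\mathsf e\,\partial_{\mathsf e}V)=2\sum_{\mathsf e}\Tr\mathsf e\big(\mathsf eBQ_t-P_tB\mathsf e+P_t(\partial_{\mathsf e}B)Q_t\big).
\]
Since $2\sum_{\mathsf e}\mathsf e^2=(n-p_t)P_t+p_tQ_t$, the first two terms give $p_t\Tr B-n\Tr P_tB$. The last gives $\sum_{j,u,v}(u^\top C_ju\;v^\top D_jv+u^\top C_jv\;u^\top D_jv)$.
\end{proof}

The following bound makes all estimates uniform in $k$. Write $G_j:=G(z_j)$ and $m_j:=m(z_j)$, with $z_j$ in either half-plane. We have $\sum_t\|P_tG\|_F^2=\Tr H|G|^2\le\|H\|\,n\Im m/\eta$. So for arbitrary matrices $M_t$, Cauchy--Schwarz gives, with high probability,
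\begin{equation}\label{ward}
\sum_t\big|\tr G_1P_tG_2M_t\big|\le C\max_t\|M_t\|\Big(\frac{\Im m_1\,\Im m_2}{\Im z_1\,\Im z_2}\Big)^{1/2}.
\end{equation}

Apply Lemma \ref{ibp} with $B=G$, and put $V_t:=P_tGQ_t+Q_tGP_t$. With $Z_t$ from \eqref{Z}, we obtain the exact identity
\begin{equation}\label{sd}
\E\big[(nZ_t+\tr P_tGQ_tG)\Psi\big]=n^{-1}\E\,\partial_{V_t}\Psi .
\end{equation}
For a function $\Psi$ of $H_\tau$, Gaussian integration by parts in $W$ gives
\begin{equation}\label{sdW}
\E\big[(n\sqrt\tau\tr WG+n\tau m^2+\tau\tr G^2)\Psi\big]=2\tau n^{-1}\E\,\partial_G\Psi .
\end{equation}
Define $\Xi(m):=m(z-K_\tau(-1/m))$. By \eqref{rho} and $\tr H_\tau G=1+zm$,
\[
\Xi(m)=1+zm+\tau m^2-\sum_t\gamma_t(m)=\sum_t\rho_tZ_t+\sqrt\tau\tr WG+\tau m^2 .
\]
We regard $\rho_t$ as a function of $(m,g_t)$ and $\Xi$ as a function of $m$, and cut them off smoothly outside fixed neighborhoods of the deterministic values. By Proposition \ref{weak} (ii), the cutoffs are inactive with high probability. Use \eqref{sd} with $\rho_t\Psi$ in place of $\Psi$, sum over $t$, and add \eqref{sdW}. If $\Psi$ is a function of $H_\tau$ that is polynomially bounded in $n$ together with its gradient, the result is
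\begin{equation}\label{master}
n\E[\Xi(m)\Psi]=\E\Big[-\Psi\tr GS+\frac2n\partial_S\Psi+\frac\Psi n\sum_t\partial_{V_t}\rho_t\Big]+O(n^{-D}),\qquad S:=\tau G+\frac12\sum_t\rho_tV_t .
\end{equation}
Here $\partial_{V_t}m=-\tr G^2V_t$ and $\partial_{V_t}g_t=\tr GV_t-\tr GP_tGV_t$, and likewise for the conjugates. Hence \eqref{ward} gives, with high probability,
\begin{equation}\label{sizes}
|\tr GS|\le C\frac{\Im m}\eta,\qquad|\partial_Sm|+|\partial_S\overline m|+\sum_t|\partial_{V_t}\rho_t|\le C\frac{\Im m}{\eta^2}.
\end{equation}

\subsection{Proof of Proposition \ref{strong}}
Suppose that $|m-m_\tau|\prec\Upsilon:=(n\eta)^{-b}$ on $\cD$ for some $b\in[0,1]$. The weak law gives this for $b=0$. By \eqref{sqrt},
\[
\Im m\prec A_1:=\Im m_\tau+\Upsilon,\qquad|\Xi'(m)|\prec A_2:=\sqrt\kappa+\Upsilon,\qquad A_1\le CA_2 .
\]
Take $\Psi=\Xi^{j-1}\overline\Xi^{\,j}$ in \eqref{master}, for a fixed integer $j$. By \eqref{sizes},
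\[
\E|\Xi|^{2j}\prec\frac{A_1}{n\eta}\E|\Xi|^{2j-1}+\frac{A_1A_2}{(n\eta)^2}\E|\Xi|^{2j-2}+n^{-D}.
\]
The inequalities of Young and Markov yield
\begin{equation}\label{Xi}
|\Xi(m)|\prec\frac{\sqrt{A_1A_2}}{n\eta}.
\end{equation}
The function $A_2/(n\eta)$ decreases in $\eta$, so Lemma \ref{stab} gives $|m-m_\tau|\prec(n\eta)^{-1}+(\Upsilon/(n\eta))^{1/2}$. Thus $b$ can be replaced by $(1+b)/2$. Iterating proves the first claim.

Now take $b=1$, $\eta=n^{-2/3}$ and $z\in\cD$ with $\pm(E-E_*(\tau))\ge n^{-2/3+\epsilon}$. Then $\Im m_\tau\le Cn^{-1/3-\epsilon/2}$, $A_1\sim n^{-1/3}$ and $A_2\sim\sqrt\kappa$. Since $|m-m_\tau|$ is much smaller than $\sqrt\kappa$, Taylor's formula and \eqref{Xi} give
\[
|m-m_\tau|\le C|\Xi(m)|/\sqrt\kappa\prec n^{-1/3-\epsilon/4}.
\]
Hence $n\eta\Im m<1$ with high probability, simultaneously for all these $E$. So none of them is an eigenvalue. There are no eigenvalues with $|E|>C_1$ either.

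It remains to consider $|E-K(0)|<c_1$ when $\nu>0$. At the lower edge, $y\le1-\cc$. Lemma \ref{sv}, applied to the whole of $X$ as one block, shows that $H$ has exactly $\nu$ zero eigenvalues and that the others are at least $c$. At the upper edge, the same argument applies to $k-H=\sum_tQ_t$, which is again a sum of independent uniform projections. As $c_1$ is small and $\|W\|\le3$ with high probability, Weyl's inequality completes the proof.\qed

\section{Gaussian population: the Tracy--Widom law}\label{s.gauss}

\begin{prop}\label{gauss}
For Gaussian data, $H$ has property (TW).
\end{prop}

By Lemma \ref{transfer}, this follows from the next two lemmas.

\begin{lemma}\label{flow}
For every edge observable $\Phi$, we have $\E\Phi(H_{\tau_1})-\E\Phi(H)\to0$.
\end{lemma}

\begin{lemma}\label{dbm}
The matrix $H_{\tau_1}$ has property (TW).
\end{lemma}

\subsection{The loop equation: proof of Lemma \ref{flow}}
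By \eqref{defN}, each argument of $\Phi$ has the form $\text{const}+\sum_j\mathsf c_jL(z_j)$. Here the $z_j$ range over a finite set that is closed under conjugation, and $\sum_j\mathsf c_j=\sum_j\mathsf c_jz_j=0$. Write $\Phi_j$ and $\Phi_{jl}$ for the derivatives with respect to $L(z_j)$ and $L(z_l)$ given by the chain rule. They are again complex valued edge observables, and
\begin{equation}\label{cancel}
\partial_V\Phi=\sum_j\Phi_j\Tr G_jV,\qquad\sum_j\Phi_j=0,\qquad\sum_jz_j\Phi_j=0 .
\end{equation}
Abbreviate $\mu:=m_*(\tau)$, and put
\[
g_t^*:=\gamma_t(m_*),\qquad\rho_t^*:=(1+m_*-2g_t^*)^{-1},\qquad b_t:=\gamma_t'(m_*).
\]
At the points $z_j$, Propositions \ref{weak} and \ref{strong} give
\begin{equation}\label{window}
|m-\mu|\prec n^{-1/3+\varepsilon},\qquad\frac{\Im m}{\Im z}\prec n^{1/3+2\varepsilon},\qquad\sum_t|g_t-g_t^*|+\max_t|\rho_t-\rho_t^*|\prec n^{-1/16}.
\end{equation}
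Let $\mathcal E:=n^{1/3-1/16+2\varepsilon}$. Write $U\simeq U'$ if $\E[(U-U')\Psi]=O_\prec(\mathcal E)$ for every edge observable $\Psi$, uniformly in $\tau$.

\medskip\noindent\emph{Step 1: replacing the projections by scalars.}
Differentiating \eqref{quad} once and twice gives
\[
b_t=\rho_t^*(y_t-g_t^*),\qquad\gamma_t''(m_*)=-2\rho_t^*b_t(1-b_t).
\]
Since $\gamma_t''(m)=m^{-3}\phi_t''(-1/m)$, it follows that
\begin{equation}\label{vs}
\varsigma:=\sum_t\rho_t^*b_t(1-b_t)=-\frac12\sum_t\gamma_t''(m_*)=\frac12w_*^3K''(w_*),\qquad|\varsigma|\sim1 .
\end{equation}

Let $z_1,z_2$ be any two of our points, possibly equal. Apply Lemma \ref{ibp} to $B_t=G_1G_2$ and to $B_t=G_1P_tG_2$. The derivative is $-G_1\mathsf eB_t-B_t\mathsf eG_2$, with an additional term $G_1\mathsf eG_2$ in the second case. In both cases
\[
n^{-2}\operatorname{div}V=\big(y_t-g_t(z_1)\big)\tr B_t-\big(1+m_2-g_t(z_1)-g_t(z_2)\big)\tr P_tB_t+\mathcal R_t .
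\]
The remainder $\mathcal R_t$ consists of the terms $n^{-1}\tr P_tC_jQ_tD_j^\top$ and, in the second case, of $g_t(z_1)(m_2-g_t(z_2))$. The absolute values of the latter sum to $O_\prec(1)$. Each of the former, and each term of $n^{-2}\partial_V\Psi$, is $O(n^{-1})$ times a trace as in \eqref{ward} with $\|M_t\|\le n^{2/3+\varepsilon}$. Their total over $t$ is $O_\prec(n^{3\varepsilon})$.

Next replace $m_2$ and $g_t(z_j)$ by $m_*$ and $g_t^*$. By \eqref{ward} and \eqref{window}, the total cost is $O_\prec(\mathcal E)$. Multiplying by $\rho_t^*$, we conclude that for all bounded deterministic coefficients $h_t$,
\[
\sum_th_t\tr P_tB_t\simeq\sum_th_tb_t\tr B_t .
\]
Use this first with $B_t=G_1P_tG_2$ and then with $B_t=G_1G_2$. With $S$ evaluated at $z_1$, we obtain
\begin{equation}\label{eth}
\tr G_2S\simeq\sum_t\rho_t^*\tr P_tG_1Q_tG_2\simeq\sum_t\rho_t^*(1-b_t)\tr P_tG_1G_2\simeq\varsigma\tr G_1G_2 .
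\end{equation}

\medskip\noindent\emph{Step 2: the loop equation.}
The function $\Xi(m)-m(z-E_*(\tau))$ vanishes to second order at $m=\mu$. By \eqref{vs}, its second derivative there is $2\varsigma+O(\tau)$. So \eqref{window} gives
\[
n\Xi(m)=n\mu(z-E_*(\tau))+\varsigma\,n(m-\mu)^2+O_\prec(n^{3\varepsilon}).
\]
The same constant $\varsigma$ appears here and in \eqref{eth}. The last expectation in \eqref{master} is $O_\prec(n^{3\varepsilon})$ by \eqref{sizes}. Insert these estimates into \eqref{master} at $z=z_j$, and divide by $\varsigma$. For every edge observable $\Psi$ based on the points $z_l$, we get
\begin{equation}\label{loop}
\E\Big[\big(n(m_j-\mu)^2+\tr G_j^2\big)\Psi-2\sum_l\Psi_l\tr G_jG_l\Big]=-\frac{n\mu}\varsigma\big(z_j-E_*(\tau)\big)\E\Psi+O_\prec(\mathcal E).
\end{equation}

\medskip\noindent\emph{Step 3: differentiating in $\tau$.}
By \eqref{edot}, the points $z_j$ move with velocity $-\mu$. Also $L'(z)=-nm$. The heat equation for $H_\tau$ therefore gives
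\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}\E\Phi&=\E\Big[\sum_j\Phi_j\Big(n\mu m_j-\frac n2m_j^2-\frac12\tr G_j^2\Big)+\sum_{j,l}\Phi_{jl}\tr G_jG_l\Big]\\
&=\frac n2\,\E\sum_j\Phi_j\Big(\mu^2+\frac\mu\varsigma\big(z_j-E_*(\tau)\big)\Big)+O_\prec(\mathcal E),
\end{align*}
where we used \eqref{loop} with $\Psi=\Phi_j$. The remaining sum is zero by \eqref{cancel}. Since $\tau_1\mathcal E=n^{-1/16+3\varepsilon}$, integration over $[0,\tau_1]$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{dbm}}
We use the following case of \cite[Theorem 2.2]{LY}, written after an affine change of variable.

\begin{thm}[Landon--Yau]\label{LY}
Let $\tau=n^{-1/3+\varepsilon}$ and $\eta_*=n^{-2/3+\varepsilon}$. Let $V$ be a deterministic real symmetric $n\times n$ matrix with $\|V\|\le C$ and Stieltjes transform $m_V$. Suppose that $V$ has no eigenvalue with $\eta_*\le\pm(\lambda-E_*)\le c$. Suppose also that for $|E-E_*|\le c$ and $\eta_*\le\eta\le10c$,
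\begin{equation}\label{regV}
\Im m_V(z)\sim\begin{cases}\eta|z-E_*|^{-1/2},&\pm(E-E_*)\ge0,\\ |z-E_*|^{1/2},&\text{otherwise}.\end{cases}
\end{equation}
Let $\zeta$ be the solution of $\tau m_V'(\zeta)=1$ with $\pm(\zeta-E_*)\sim\tau^2$, and put
\[
\widehat E:=\zeta-\tau m_V(\zeta),\qquad\widehat\sigma:=\tau|m_V''(\zeta)/2|^{1/3}.
\]
Take the first $j_0$ eigenvalues $\lambda$ of $V+\sqrt\tau W$, counted from $E_*\pm c/2$ in the direction of $E_*$. Then the variables $\pm n^{2/3}(\lambda-\widehat E)/\widehat\sigma$ converge jointly in distribution to $(\mathfrak a_j)_{j\le j_0}$.
\end{thm}

Put $\tau:=\tau_1$ and $V:=H$. We condition on $H$, within the high probability event given by Proposition \ref{strong} at time $0$. On it, $H$ has no eigenvalue with $\eta_*/2\le\pm(\lambda-E_*)\le2c$. The local law and \eqref{sqrt} give \eqref{regV} directly, unless $h:=\pm(E-E_*)>\eta$. In that case all eigenvalues are at distance at least $h/2$ from $E$. Hence
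\[
\eta^{-1}\Im m_V(E+\ii\eta)\sim h^{-1}\Im m_V(E+\ii h)\sim h^{-1/2}.
\]
So Theorem \ref{LY} applies, and we must identify $\widehat E$ and $\widehat\sigma$.

Put $\zeta_0:=K(w_*(\tau))$. The equation $K_\tau'(w_*(\tau))=0$ and the square root behavior of $\mb$ give
\[
\pm(\zeta_0-E_*)\sim\tau^2,\quad\tau\mb'(\zeta_0)=1,\quad\zeta_0-\tau\mb(\zeta_0)=E_*(\tau),\quad\tfrac12\tau^3|\mb''(\zeta_0)|=\sigma^3+o(1).
\]
Consider the disc with center $\zeta_0$ and radius $\varrho:=|\zeta_0-E_*|/2$. The function $\Delta:=m_V-\mb$ is analytic there, and $|\Delta|\prec(n|\eta|)^{-1}$. For $|\eta|<n^{-3/4}$, this bound follows from the local law at $|\eta|=n^{-3/4}$ and from $|\Delta'|\le C/\tau$. On the boundary circle, $|(z-\zeta_0)^2-\varrho^2|=2\varrho|\eta|$. Apply the maximum principle to $((z-\zeta_0)^2-\varrho^2)\Delta(z)$, and then Cauchy's estimates. On the disc of radius $\varrho/2$ this gives
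\[
|\Delta^{(j)}|\prec n^{-1}\tau^{-2-2j},\qquad j=0,1,2 .
\]
There $|\mb''|\sim\tau^{-3}$, and $n^{-1}\tau^{-3}=n^{-3\varepsilon}$. Hence $\zeta-\zeta_0=o(\tau^2)$ and $\widehat\sigma=\sigma+o(1)$. The numbers $\widehat E$ and $E_*(\tau)$ are the extreme values of $x-\tau m_V(x)$ and $x-\tau\mb(x)$ on the real diameter of this disc. So
\[
|\widehat E-E_*(\tau)|\le\tau\sup|\Delta|\prec(n\tau)^{-1}=n^{-2/3-\varepsilon}.
\]
Together with the count of outlying eigenvalues in Proposition \ref{strong}, this proves the first part of property (TW).

For the second part, note that $\theta(x)\le Cn^{2\epsilon}/(1+x^2)$ for $x\le2n^\epsilon$. At $\eta=n^{-2/3}$, Proposition \ref{strong} therefore gives $\cN(E,\eta)\prec1+n\eta\Im m\prec1$.\qed

\section{Proof of Theorem \ref{main}}\label{s.main}

By Proposition \ref{gauss} and Lemma \ref{transfer}, it suffices to show that replacing all rows of $X$ by Gaussian rows changes the expectation of an edge observable by $o(1)$. There are $p\le Cn$ rows, so the next lemma proves that $H$ has property (TW), and hence proves the theorem.

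\begin{lemma}
Let $X\in\cM_0$ and let $\Phi$ be an edge observable. Replacing one row of $X$ by a Gaussian row changes $\E\Phi$ by $O_\prec(q^{1/4}/n)$.
\end{lemma}

\begin{proof}
Let $x=x_a$ be the row, let $t=t(a)$, and condition on the other rows. Let $z_j$ now run over the spectral parameters of $\Phi$ in the upper half-plane. Put $A(z):=Q_t^{(a)}(I+G^{(a)}(z))Q_t^{(a)}$. By \eqref{rankone},
\begin{equation}\label{arg}
\Im L(z)-\Im L^{(a)}(z)=\arg\big(x^\top A(z)x\big)\in(0,\pi).
\end{equation}
The branch is identified by switching on the rank one term continuously. By Proposition \ref{weak}, $\tr A(z_j)=\alpha_t(E_*)+O_\prec(q^{1/4})$, where $\alpha_t(E_*)$ is real and bounded away from $0$. By Lemma \ref{lde}, $x^\top A(z_j)x-\tr A(z_j)\prec q$.

Thus, with high probability, $\Phi$ is a smooth function $f$ of the real and imaginary parts of the numbers $x^\top A(z_j)x$. This function depends only on the other rows, and has bounded derivatives in a fixed neighborhood of the point where all these numbers equal $\alpha_t(E_*)$. By \eqref{arg}, it is \emph{constant on the set where all the imaginary parts vanish}. Expand $f$ around $(\tr A(z_j))_j$ to a fixed order so high that the remainder has expectation $O(n^{-2})$. We must then compare the moments
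\begin{equation}\label{moments}
\E_x\prod_{j=1}^d\big(x^\top A_jx-\tr A_j\big),
\end{equation}
where each $A_j$ is the real or imaginary part of one of the matrices $A(z)$.

Put $Y:=(I+\sum_j|G^{(a)}(z_j)|)^{1/2}Q_t^{(a)}$. Each $A_j$ equals $Y^\top UY$ for some $\|U\|\le1$. We have $\|Y\|^2\le Cn^{3/4}$, and the columns of $Y$ have norm $O_\prec(1)$ because $\Gamma^{(a)}\prec1$. Hence a chain $M:=n^{1-l}A_{j_1}\cdots A_{j_l}$ of length $l$ satisfies
\begin{equation}\label{chain}
|M_{ii'}|\prec n^{-(l-1)/4},\qquad\sum_{i'}|M_{ii'}|^2\prec n^{3/4}.
\end{equation}

Expand \eqref{moments} in the cumulants $\varkappa_j$ of an entry of $x$. We have $\varkappa_2=1/n$, $|\varkappa_3|\le Cn^{-3/2}$, and $|\varkappa_j|\le C_jn^{-2}q^{j-4}$ for $j\ge4$. The terms are indexed by multigraphs with $d$ edges, which carry the $A_j$. A vertex of degree $j\ge2$ carries a factor $\varkappa_j$ and a freely summed index. Because of the centering, no component is a single loop. Graphs in which all degrees equal $2$ give the Gaussian moment. Their components are cycles of length at least $2$, and each has value $O_\prec(n^{-1/4})$ by \eqref{chain}.

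Consider any other connected graph, with $v_3$ vertices of degree $3$ and $v_4$ of degree at least $4$. Summing over the vertices of degree $2$ turns its edges into chains, so its value is $O_\prec(n^{-v_3/2-v_4})$. Since the sum of the degrees is even, this is $O_\prec(n^{-3/2})$ except in two cases.
\begin{itemize}
\item If $(v_3,v_4)=(2,0)$, a chain joins the two vertices. The second bound in \eqref{chain} and Cauchy--Schwarz gain a factor $n^{-1/8}$. The value is $O_\prec(q/n)$.
\item If $(v_3,v_4)=(0,1)$, we gain $q^2$ when the degree is at least $6$, and $n^{-1/4}$ when some chain has length at least $2$. The value is $O_\prec(q/n)$ unless the graph is a single vertex with two loops.
\end{itemize}
A graph that contains this last component together with another one is also $O_\prec(q/n)$. The two conditional expectations of $\Phi$ therefore differ by
\[
\frac{\varkappa_4}2\sum_i\mathrm D^2f\big[(A(z_j)_{ii})_j,(A(z_j)_{ii})_j\big]+O_\prec(q/n),
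\]
where the Hessian is taken at $(\tr A(z_j))_j$. Since $f$ is constant when the imaginary parts vanish, its second derivatives in two real directions are $O(\sum_j\Im\tr A(z_j))$ at this point. All other terms contain a factor $\Im A(z_j)_{ii}\ge0$. Using $|A(z_j)_{ii}|\prec1$, we see that the sum over $i$ is $O_\prec(n\sum_j\Im\tr A(z_j))=O_\prec(nq^{1/4})$. As $|\varkappa_4|\le Cn^{-2}$ and $\Phi$ is bounded, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{bbp}}\label{s.bbp}

Here the sign is $+$, $\nu=0$ and $w_*>0$. The diagonal entries of $\Omega(w)$ are at least $w$. By \eqref{dprime} and $(\mathrm R_+)$, their derivatives are of order one on $\cI$. Hence $w_*+c\le w_j\le r$, and we choose $C_1>K(r)+1$ if $r_+\ge1$. We truncate and standardize the underlying independent variables as in Section \ref{s.pre}. This changes the mixing matrix $R^{1/2}$ by $o(1)$, which does not affect the limit \eqref{Alim} below.

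A superscript $0$ will denote deletion of the rows in $\mathcal S$. This deletion changes $E_*$ and $\sigma$ by $O(1/n)$. So $H^0$ has property (TW) by Section \ref{s.main}, with the same constants $E_*$ and $\sigma$. For $a\in\mathcal S$ put $u_a:=Q^0_{t(a)}x_a$. Let $U$ be the matrix with these columns, and let $\mathsf N_{ab}:=\delta_{t(a)t(b)}u_a^\top u_b$. Then $H=H^0+U\mathsf N^{-1}U^\top$. As in \eqref{arg},
\[
\Im L(z)-\Im L^0(z)=\text{the sum of the arguments of the eigenvalues of }\mathsf A(z):=\mathsf N+U^\top G^0(z)U .
\]
All these arguments lie in $[0,\pi]$, since $\Im\mathsf A\ge0$. Lemma \ref{lde}, together with \eqref{entry} averaged over $i$, gives
\begin{equation}\label{Alim}
\mathsf A(z)-\big(\boldsymbol\beta+\mb\boldsymbol\beta R\boldsymbol\beta\big)\stackrel{\mathbb P}{\longrightarrow}0,\qquad\boldsymbol\beta:=\diag(\beta_{t(a)})_{a\in\mathcal S}.
\end{equation}
By \eqref{ab}, $w/\beta_t=(w+\phi_t)/(1-y_t)$. The deterministic matrix in \eqref{Alim} is therefore $w^{-1}\boldsymbol\beta(\Omega(w)-R)\boldsymbol\beta$, with $w=w(z)$.

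Let $E_0\in\cJ$ with $E_0\le C_1-1/2$ stay away from the points $K(w_j)$. By assumption $E_0=E_*$ is allowed. At $E_0$ the deterministic matrix is real symmetric, with eigenvalues bounded away from zero. By Sylvester's law of inertia, it has exactly
\[
r(E_0):=\#\{j\le r_+:K(w_j)>E_0\}
\]
negative eigenvalues. Hence, for $|E-E_0|\le Cn^{-2/3}$ and $n^{-2/3-\varepsilon}\le\eta\le n^{-2/3}$,
\begin{equation}\label{shift}
\cN(E,\eta)-\cN^0(E,\eta)-r(E_0)\stackrel{\mathbb P}{\longrightarrow}0 .
\end{equation}

If $E_0\ge E_*+c$, then $\cN^0\to0$ in probability by Theorem \ref{main}. So \eqref{shift} and \eqref{sandwich} show that $H$ has exactly $r(E_0)$ eigenvalues above $E_0$, with probability tending to one. Taking $E_0$ on either side of each $K(w_j)$ proves the first assertion.

For $E_0=E_*$, \eqref{shift} says that $\cN-r_+$ and $\cN^0$ agree asymptotically in the edge window. The proof of Lemma \ref{transfer}, with $r_+$ in place of $\nu$ for the matrix $H$, gives the second assertion. The statement on the power follows, because $K(w_j)\ge E_*+c$ and $\sigma\sim1$.\qed

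\end{document}
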